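\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dmis}{\textup{DMI-S}}
\newcommand{\idxmax}{\mathrm{idxmax}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\tA}{\tilde{\mathbf{A}}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{DMI-Clustering, Two Clusters at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
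\maketitle

\begin{abstract}
When a crowd answers questions that cannot be verified, strategic reporting distorts the feedback by an unknown affine map. Kong introduced Determinant MaxImization (DMI)-clustering to aggregate such feedback, and proved that it is legal, affine-invariant and linearly-partitioned. We give a shorter, self-contained proof of this theorem. The main step is one $2\times2$ determinant. It shows that when two clusters trade points, the objective is a plain sum with one number per point, so optimality is a matter of the signs of these numbers. Legality, for hard and soft clusterings together, comes from the equality case of the triangle inequality. The same proof gives a stronger conclusion: if a clustering of non-zero score cannot be improved by moving one point, then it cannot be improved by any redistribution of two clusters.
\end{abstract}

\section{Introduction}

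Suppose that many people rate a few products as ``good'', ``fair'' or ``poor'', and we must give each product one label. The ratings of a product form a vector of frequencies, so labeling the products means clustering these vectors. If people misreport, then in a large crowd all the vectors undergo a common affine map. We would like the clusters to be unaffected as long as this map is invertible.

Kong's DMI-clustering \cite{kong21} achieves this by maximizing the determinant of the matrix of cluster sums. The main theorem about it \cite[Theorem 2.2]{kong21} has three parts. The method recovers the obvious clusters when the data are copies of the vertices of a simplex (\emph{legal}). It ignores invertible affine maps (\emph{affine-invariant}). Its local maxima are the clusterings that agree with a certain linear classifier (\emph{linearly-partitioned}). The theorem also describes the classifier and the objective geometrically.

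The longest part of the original proof is the third. Moving a point changes two rows of a determinant. The proof expands in both rows and then identifies the resulting terms through the cofactor formula for the inverse and Laplace expansion. On the line, however, there is almost nothing to do.

\begin{example}
Split the numbers $-3,-2,1,4$, whose sum is zero, into two clusters. If the first cluster has $m$ members with sum $s$, the objective is
\[
\det\begin{bmatrix}s&m\\-s&4-m\end{bmatrix}=4s .
\]
To maximize it, we take the positive numbers and leave the negative ones.
\end{example}

Our observation is that every pair of clusters behaves like this example, in every dimension. When two clusters trade points, their combined sum stays fixed. In suitable coordinates only a $2\times 2$ determinant remains, and it is a sum over the points of one cluster.

\paragraph{Our results} We prove the whole theorem, with the following simplifications.
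\begin{description}
\item[Linear partition \& Subset sums] One identity, equation~\eqref{eq:key}, replaces the expansion and the cofactors. It gives both directions of the characterization of local maxima, of which \cite{kong21} writes out one. It also covers any number of points moving between two clusters.
\item[Legality \& Lengths] The original proof normalizes the columns to obtain a stochastic matrix. It then uses two facts without proof: this matrix is a permutation only for the true clustering, and every other stochastic matrix has determinant below one. We only bound the length of a sum of probability vectors. The equality case identifies the clustering directly.
\end{description}

\subsection{Related Work}

DMI-clustering grew out of determinant mutual information, which Kong \cite{kong20} introduced for peer prediction. The only proof of the clustering theorem that we know of is the one in \cite{kong21}. Our arguments for affine-invariance and for the two geometric statements are in substance the ones given there, with the first shortened by speaking of column spaces. The example above is an instance of the calculation in \cite[Corollary 2.3]{kong21}, where it serves for one-dimensional data. What we add is the reduction of the general case to such a calculation.

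The tools are classical. Multiplying by an inverse, so that the current solution becomes the identity matrix, is the usual first step in the study of maximum-volume submatrices; see Goreinov et al.\ \cite{maxvol}. Hadamard's inequality followed by a bound on lengths is a standard way to prove uniqueness up to permutation in nonnegative matrix factorization; see Fu, Huang and Sidiropoulos \cite{fhs}. Our proof of legality follows that pattern. For hard clusterings, a counting form of the bound \eqref{eq:legal} appears in Frongillo's analysis of the DMI mechanism \cite[Lemma 17]{frongillo}. Separation of optimal partitions for convex functions of the cluster sums was studied by Barnes, Hoffman and Rothblum \cite{bhr}. The proof below does not rely on any result of these papers.

\section{DMI-Clustering \& a Short Proof}

This section recalls the method, states the theorem with one consequence, and then proves it.

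\paragraph{Setting} The data points are the rows of $\bA\in\mathbb{R}^{n\times d}$, and $\bar{\ba}$ is their mean. Let $\one$ be the all-one column and let $k$ be the rank of $[\bA\ \ \one]$. Let $\tA$ consist of any $k$ linearly independent columns of $[\bA\ \ \one]$, and let $\bar{\tilde{\ba}}$ be the mean of its rows. A row vector added to a matrix is added to each row. The standard unit row vectors are $\be_1,\be_2,\dots$

The set $\mathcal{C}^{soft}$ of \emph{soft clusterings} consists of the $n\times k$ matrices whose rows are probability vectors. The set $\mathcal{C}$ of \emph{hard clusterings} consists of those whose rows are standard unit vectors. Point $i$ belongs to cluster $c$ when row $i$ is $\be_c$.

\begin{definition}[DMI-clustering \cite{kong21}]
The score of $\bC\in\mathbb{R}^{n\times k}$ is
\[
\dmis(\bC,\bA)=|\det(\bC^{\top}\tA)|.
\]
A solution of DMI-clustering is a maximizer of the score over a given constraint set, by default $\mathcal{C}$. A hard clustering is a local maximum if moving one point to another cluster never increases the objective. For $\bC\in\mathcal{C}$ and $\mathbf{M}\in\mathbb{R}^{n\times k}$, we write $\bC\in\idxmax(\mathbf{M})$ if $C_{ip}=1$ implies $M_{ip}\ge M_{iq}$ for all $q$.
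\end{definition}

In \cite{kong21} the objective is also written without the absolute value. Over $\mathcal{C}$ or $\mathcal{C}^{soft}$ this affects only the labels of a solution. Section~\ref{sec:signs} reads off the signed statements.

\begin{theorem}\label{thm:main}
DMI-clustering has the following properties.
\begin{description}
\item[Legal] Let $\bA=\bC^*\bB$, where $\bC^*$ has standard unit rows and full column rank, and $\bB$ has affinely independent rows (for instance, $\bB$ is invertible). Then over both $\mathcal{C}$ and $\mathcal{C}^{soft}$, the solutions are exactly the column permutations of $\bC^*$.

\item[Affine-invariant] For every invertible $\bT\in\mathbb{R}^{d\times d}$ and every $\bb\in\mathbb{R}^{1\times d}$, the data $\bA\bT+\bb$ have the same $k$, and there is $\lambda>0$ such that
\[
\dmis(\bC,\bA\bT+\bb)=\lambda\,\dmis(\bC,\bA)\quad\text{for all }\bC.
\]
Hence ratios of scores are unchanged, and so are the solutions over any constraint set.

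\item[Linearly-partitioned] Let $\bC^*\in\mathcal{C}$ be such that $\bD^*=(\bC^{*\top}\tA)^{-1}$ exists. Then $\bC^*$ is a local maximum if and only if $\bC^*\in\idxmax(\tA\bD^*)$. In that case, no redistribution of the points of two clusters between those two clusters increases the score.
\end{description}
Moreover, all clusters tie at the mean: for every such $\bD^*$ we have $\bar{\tilde{\ba}}\bD^*=\frac1n(1,\dots,1)$. If $\bA-\bar{\ba}$ has rank $d$, a hard clustering with cluster sizes $n_c$ and cluster means $\bar{\ba}_c$ has score
\[
d!\; n_1\cdots n_k\;\mathrm{vol}\big(\mathrm{conv}(\bar{\ba}_1,\dots,\bar{\ba}_k)\big),
\]
which is read as zero when a cluster is empty.
\end{theorem}

This is \cite[Theorem 2.2]{kong21} with two additions: $\bB$ need not be square, and there is the statement on redistributions.\footnote{The product $\bC^*\bB$ is misprinted there as $\bC^{*\top}\bB$.} The second addition settles the case of two clusters.

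\begin{corollary}[Two clusters]\label{cor:two}
If $k=2$, every local maximum of non-zero score is a solution.
\end{corollary}

\begin{proof}
Every hard clustering is a redistribution of its two clusters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Affine-invariance.} Let $V$ be the column space of $[\bA\ \ \one]$. Any basis of $V$, written as a matrix, is $\tA\mathbf{Q}$ with $\mathbf{Q}$ invertible. Using it in place of $\tA$ multiplies every score by $|\det\mathbf{Q}|$. Now the columns of $[\bA\bT+\bb\ \ \one]$ lie in $V$, and they span $V$ because the affine map can be inverted. So the map only changes the basis.

\medskip\noindent
\emph{Legality.} We have $[\bA\ \ \one]=\bC^*[\bB\ \ \one]$, and $[\bB\ \ \one]$ has independent rows. Thus the columns of $\bC^*$ are a basis of $V$, and we may maximize $|\det(\bC^{*\top}\bC)|$. Let $S_1,\dots,S_k$ be the clusters of $\bC^*$, which are non-empty. For $\bC\in\mathcal{C}^{soft}$, row $c$ of $\bC^{*\top}\bC$ is the sum $\bu_c$ of the rows of $\bC$ indexed by $S_c$. A probability vector has Euclidean length at most $1$, with equality only for a standard unit vector. Therefore
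\begin{equation}\label{eq:legal}
|\det(\bC^{*\top}\bC)|\ \le\ \prod_c\|\bu_c\|\ \le\ \prod_c|S_c| .
\end{equation}
The first step is Hadamard's inequality (orthogonalizing the rows keeps the determinant and lengthens no row), and the second is the triangle inequality.

The column permutations of $\bC^*$ attain this bound. If $\bC$ attains it, then $\|\bu_c\|=|S_c|$ for each $c$, so the rows of $\bC$ indexed by $S_c$ all equal one standard unit vector. Different $c$ give different vectors, since the determinant is non-zero. Hence $\bC$ is a column permutation of $\bC^*$.

\medskip\noindent
\emph{Linear partition.} Again let $S_1,\dots,S_k$ be the clusters of $\bC^*$, and put $\bH=\tA\bD^*$. Then $\bC^{*\top}\bH=\bI$, which says that the rows $\bH_i$ satisfy
\begin{equation}\label{eq:sums}
\sum_{i\in S_c}\bH_i=\be_c\quad\text{for every }c.
\end{equation}
Fix $p\ne q$ and set $h_i=H_{ip}-H_{iq}$. Form $\bC$ from $\bC^*$ by giving a subset $S\subseteq S_p\cup S_q$ to cluster $p$ and the rest of $S_p\cup S_q$ to cluster $q$. Row $p$ of $\bC^{\top}\bH$ is $\bx=\sum_{i\in S}\bH_i$. By \eqref{eq:sums}, row $q$ is $\be_p+\be_q-\bx$ and the other rows are those of $\bI$. So
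\begin{equation}\label{eq:key}
\frac{\det(\bC^{\top}\tA)}{\det(\bC^{*\top}\tA)}
=\det(\bC^{\top}\bH)
=\det\begin{bmatrix}x_p&x_q\\1-x_p&1-x_q\end{bmatrix}
=x_p-x_q=\sum_{i\in S}h_i .
\end{equation}
This sum is $1$ for $S=S_p$ and $-1$ for $S=S_q$.

Moving a point $i\in S_p$ to cluster $q$ thus multiplies the determinant by $1-h_i$. At a local maximum this forces $h_i\ge0$. As $p$, $q$ and $i\in S_p$ are arbitrary, $\bC^*\in\idxmax(\bH)$. Conversely, if $\bC^*\in\idxmax(\bH)$, then $h_i\ge0$ on $S_p$ and $h_i\le0$ on $S_q$. Every sum in \eqref{eq:key} then lies in $[-1,1]$. So no redistribution, and in particular no single move, increases the score.

\medskip\noindent
\emph{Geometry.} Adding \eqref{eq:sums} over $c$ gives $n\bar{\tilde{\ba}}\bD^*=(1,\dots,1)$. If $\bA-\bar{\ba}$ has rank $d$, then $k=d+1$, because its columns are orthogonal to $\one$. So $\tA=[\bA\ \ \one]$, and row $c$ of $\bC^{\top}\tA$ is $n_c(\bar{\ba}_c,1)$, or zero for an empty cluster. The determinant with rows $(\bar{\ba}_c,1)$ is $\pm d!$ times the volume of the simplex with vertices $\bar{\ba}_c$.
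\end{proof}

\section{Score vs.\ Signed Determinant}\label{sec:signs}

This section translates the theorem to the signed objective $F(\bC)=\det(\bC^{\top}\tA)$. It also checks that $\bD^*$ exists at every solution, which \cite{kong21} takes for granted. When $k=1$ there is only one clustering and its score is non-zero, so we assume $k\ge2$.

\begin{corollary}[Signed objective]\label{cor:signed}\leavevmode
\begin{enumerate}
\item Over any constraint set closed under column permutations, such as $\mathcal{C}$ or $\mathcal{C}^{soft}$, the maximizers of $F$ and of the score agree up to column permutation. So legality, affine-invariance and the volume description hold for $F$, up to the labels of the clusters.
\item A hard clustering $\bC^*$ with $F(\bC^*)\neq0$ is a local maximum of $F$ if and only if $F(\bC^*)>0$ and $\bC^*\in\idxmax(\tA\bD^*)$.
\item The maximum of $F$ over $\mathcal{C}$ is positive.
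\end{enumerate}
\end{corollary}

\begin{proof}
Swapping two columns of $\bC$ negates $F$, which gives the first claim.

For the second, recall that a move multiplies $F$ by $1-h_i$. If $F(\bC^*)>0$, the move increases $F$ exactly when $h_i<0$. If $F(\bC^*)<0$, it increases $F$ when $h_i>0$, and such a move exists because $\sum_{i\in S_p}h_i=1$.

For the third, the vector $\mathbf{s}=\one^{\top}\tA$ is non-zero, since $\one\in V$ is not orthogonal to itself. Complete $\mathbf{s}$ to a basis of $\mathbb{R}^k$ with $k-1$ rows of $\tA$. Put these points in singleton clusters and all other points in the last cluster. The rows of $\bC^{\top}\tA$ include the chosen rows and add up to $\mathbf{s}$, so $F(\bC)\ne0$. Swap two columns if it is negative.
\end{proof}

The qualifications in the first two claims cannot be dropped.

\begin{example}
Let $\bA=(-1,0)^{\top}$ and $\tA=[\bA\ \ \one]$. The clustering $\bC^*=\bI$ has $\tA\bD^*=\bI$, so it lies in $\idxmax(\tA\bD^*)$. But $F(\bI)=-1$, while the clustering $\mathbf{U}$ that puts both points in cluster $1$ has $F(\mathbf{U})=0$. Also, over the constraint set $\{\bI,\mathbf{U}\}$, the maximizer of $F$ is $\mathbf{U}$ for the data $\bA$ and $\bI$ for the data $-\bA$. Thus the ``if and only if'' and the claim about arbitrary constraint sets in \cite{kong21} have to be read for the score, as in Theorem~\ref{thm:main}.
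\end{example}

\section{Conclusion and Discussion}

Up to a constant factor, the DMI-score depends only on the column space of $[\bA\ \ \one]$. Each remaining part of Kong's theorem becomes visible in one basis of this space. The true clustering gives legality, the basis $\tA\bD^*$ gives the linear partition, and $[\bA\ \ \one]$ itself gives the volume formula.

Corollary~\ref{cor:two} does not extend to three clusters, even for the data in the legality statement. Take two copies of each of $\be_1,\be_2,\be_3$, with $\tA=\bA$, and form the clusters $\{\be_1,\be_2\}$, $\{\be_2,\be_3\}$, $\{\be_3,\be_1\}$. The rows of $\bD^*$ are $\frac12(1,-1,1)$, $\frac12(1,1,-1)$ and $\frac12(-1,1,1)$, so this is a local maximum. Its score is $2$, while the optimum is $8$. It would be interesting to know the worst ratio between the optimum and a non-zero local maximum as a function of $k$.

\begin{thebibliography}{9}

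\bibitem{bhr}
E.~R. Barnes, A.~J. Hoffman and U.~G. Rothblum.
Optimal partitions having disjoint convex and conic hulls.
\emph{Mathematical Programming} 54 (1992), 69--86.

\bibitem{frongillo}
R.~Frongillo.
Joint-task truthfulness of the DMI mechanism.
arXiv:2606.19618, 2026.

\bibitem{fhs}
X.~Fu, K.~Huang and N.~D. Sidiropoulos.
On identifiability of nonnegative matrix factorization.
arXiv:1709.00614, 2017.

\bibitem{maxvol}
S.~A. Goreinov, I.~V. Oseledets, D.~V. Savostyanov, E.~E. Tyrtyshnikov and N.~L. Zamarashkin.
How to find a good submatrix.
In \emph{Matrix Methods: Theory, Algorithms and Applications}, World Scientific, 2010, 247--256.

\bibitem{kong20}
Y.~Kong.
Dominantly truthful multi-task peer prediction with a constant number of tasks.
In \emph{Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (SODA)}, 2020, 2398--2411.

\bibitem{kong21}
Y.~Kong.
Information elicitation meets clustering.
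arXiv:2110.00952, 2021.

\end{thebibliography}

\end{document}
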